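# The Speed Limit of Variational Transport: Optimal Convergence Rates for Kernel Pushforward Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transport optimizes over probability distributions by repeatedly pushing the current distribution along the gradient of a function with bounded norm in a reproducing kernel Hilbert space (RKHS). We ask how fast any sequence of such pushes can converge, whatever objective, estimator and stepsizes produce it. Consider the Sobolev space $H^s(\mathbb T^d)$ with $d\ge2$ and integer $s>d/2+2$, and target densities bounded above and away from zero. We prove that the optimal exponent of the Wasserstein error is
$$a_*=\frac{d+2}{2s+d-4}.$$
Every such target can be approached at the rate $(\log k/k)^{a_*}$. For an explicit continuous target, no sequence started from a Hölder density attains a larger exponent. For the Gaussian kernel, no polynomial rate is attainable in general, even if the target has any prescribed finite number of derivatives.

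## 1 Introduction

We study iterations of the form
$$p_{k+1}=(\mathrm{id}-\nabla f_k)_\sharp\, p_k,\qquad \|f_k\|_{\mathcal H}\le R, \tag{1.1}$$
where $p_k$ is a probability density on the torus $\mathbb T^d$ and $\mathcal H$ is an RKHS. Variational transport (Yang et al., 2020) is the general template for such iterations. It starts from an objective with a variational form and estimates the maximizer in that form from particles. The function $f_k$ is this estimate times a stepsize. Yang et al. name the Sobolev and Gaussian kernels as examples, and they derive linear convergence up to a statistical error from a Polyak–Łojasiewicz (PL) condition.

This framework leaves the objective free and fixes only the mechanism (1.1). It therefore raises the following question.

*If the functions $f_k$ may be chosen freely, what is the best rate at which $p_k$ can converge to a target $q$?*

Two answers suggest themselves for $\mathcal H=H^s$, and neither is right. Creating a density oscillation of wavelength $h$ directly takes a potential of norm about $h^{2-s}$, which suggests the rate $k^{-1/(s-2)}$. On the other hand, compositions can amplify small perturbations exponentially. As a result, any single prescribed accuracy can be reached in logarithmically many pushes (§A.2), which suggests linear convergence. However, amplification destroys what has already been built in the region where it takes place, while a convergent sequence must stay close to $q$ at all late times.

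The optimal compromise is to rebuild one small cube at a time. Disturbing a cube of side $\ell$ causes a Wasserstein error of order $\ell^{1+d/2}$. Rebuilding it takes about $\ell^{-(s-2-d/2)}$ pushes, and there are $\ell^{-d}$ cubes. Eliminating $\ell$ gives the exponent $a_*$.

**Our Contribution.** We first show that no sequence of the form (1.1) can improve on $a_*$ in the worst case (Theorem 4.1). The proof shows that staying close to a rough target prevents the transport maps from stretching along typical trajectories. We then show that $a_*$ is attained up to a logarithm (Theorem 4.2). Finally, we rule out all polynomial rates for infinitely smooth kernels and finitely smooth targets (Theorem 4.3). To our knowledge, these are the first sharp limits on the convergence rate of kernel transport that do not depend on the algorithm.

**Related Works.** Kernel-based transport methods include Stein variational gradient descent (SVGD; Liu and Wang, 2016) and descent on the maximum mean discrepancy (MMD; Arbel et al., 2019). The closest quantitative results each concern a specific dynamics. Chizat et al. (2026a) obtain local polynomial rates for gradient flows of Sobolev discrepancies, which are tight for the uniform target. Chizat et al. (2026b) treat mean-field SVGD. Stéphanovitch and Aamari (2026) prove polynomial lower bounds for a drifting flow with a fixed Laplace kernel. Such results leave open whether another objective or stepsize schedule could do better with the same kernel.

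Another line of work asks how many layers, switches or units of time a flow needs to approximate a given target (Kong and Chaudhuri, 2021; Ruiz-Balet and Zuazua, 2023; Cheng et al., 2026; Geshkovski and Ruiz-Balet, 2026). There only the final distribution has to be accurate. A convergence rate constrains every iterate, and our lower bounds come from this constraint.

Several of our tools are borrowed. Amplifying a perturbation by conjugating it with a contraction is the standard source of distortion in transformation groups (Calegari and Freedman, 2006). Steering slabs of mass one coordinate at a time follows Ruiz-Balet and Zuazua (2023). Summing maximal functions along trajectories is the method of Crippa and De Lellis (2008). Our hard targets are lacunary series, the classical extremal examples of approximation theory.

**Notation.** We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify densities with measures. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure, and matrices carry the operator norm. The vectors $\mathbf e_1,\dots,\mathbf e_d$ are the standard basis. A dyadic number is an integer power of two. Throughout, $d\ge2$, $s>d/2+2$ is an integer, and
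$$n=s-1,\qquad \sigma=s-2-\frac d2>0,\qquad a_*=\frac{1+d/2}{d+\sigma}.$$
The constants $c,C>0$ may change from line to line. They depend on fixed parameters, but not on times or spatial scales.

## 2 Background

### 2.1 Wasserstein Distances

The Wasserstein distances on $\mathbb T^d$ satisfy $W_2^2\le\sqrt d\,W_1$. Pushing two measures forward by an $L$-Lipschitz map multiplies either distance by at most $L$. If two densities $\mu,\nu$ are bounded by $B$, then
$$\|\mu-\nu\|_{\dot H^{-1}}\le\sqrt B\;W_2(\mu,\nu). \tag{2.1}$$
This inequality is due to Loeper (2006). See Peyre (2018) for manifolds of nonnegative Ricci curvature, which include the torus.

### 2.2 Compositions of Near-Identity Maps

For a periodic vector field $w$ and a scale $0<h\le1$, let
$$\|w\|_{[h]}=\sum_{m=0}^n h^{m-1-d/2}\|D^mw\|_2 .$$
This is the $H^n$ norm of $w(h\,\cdot)/h$ on the torus of side $1/h$. Interpolation and the Sobolev embedding give
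$$\|w\|_{[h]}\le C\big(h^{-1-d/2}\|w\|_2+h^{\sigma}\|D^nw\|_2\big),\qquad h^{-1}\|w\|_\infty+\|Dw\|_\infty\le C\|w\|_{[h]}. \tag{2.2}$$

Since $n>d/2+1$, we also have $\|u\circ(\mathrm{id}+w)\|_{[h]}\le C\|u\|_{[h]}$ whenever $\|w\|_{[h]}\le c$ (Inci et al., 2013). This follows by induction from the chain rule and the product estimate $H^{m}\cdot H^{n-1}\subset H^{m}$ for $m\le n-1$. These estimates are local, so the constants do not depend on $h$. Hence, if $\mathrm{id}+w$ is a composition of maps $\mathrm{id}+u_i$, then
$$\sum_i\|u_i\|_{[h]}\le c\quad\Longrightarrow\quad \|w\|_{[h]}\le C\sum_i\|u_i\|_{[h]}. \tag{2.3}$$

For $m\geq1$ and $\|w\|_{C^1}\le1$, the tame estimate
$$\|u\circ(\mathrm{id}+w)\|_{C^m}\le C_m\big(\|u\|_{C^m}+\|u\|_{C^1}\|w\|_{C^m}\big)$$
holds (Hörmander, 1976, Appendix A). Together with Gronwall's inequality, it gives
$$\sum_i\|u_i\|_{C^1}\le c_m\quad\Longrightarrow\quad \|w\|_{C^m}\le C_m\sum_i\|u_i\|_{C^m}. \tag{2.4}$$

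## 3 Variational Transport with Arbitrary Objectives

Let $\mathcal H$ be an RKHS that embeds continuously in $C^2(\mathbb T^d)$. Fix $R>0$ such that $\|f\|_{\mathcal H}\le R$ implies $\|\nabla^2f\|_\infty\le1/2$.

**Definition 3.1 (Admissible Sequence).** A *push* is a map $\mathrm{id}-\nabla f$ with $\|f\|_{\mathcal H}\le R$. A sequence of densities $\{p_k\}_{k\ge0}$ is *admissible* if each term is the image of the previous one under a push.

**Example 3.2 (Variational Transport).** Consider the objective
$$F(p)=\sup_{f\in\mathcal H}\Big\{\int f\,\mathrm dp-F^*(f)\Big\}. \tag{3.1}$$
Suppose that $F^*$ is strongly convex in the RKHS norm, as it is for the squared MMD or after adding a fixed RKHS penalty. The maximizer is then a Lipschitz function of the kernel mean embedding of $p$. In particular, it is bounded uniformly over all empirical measures. Thus, for stepsizes below a constant, the transport maps $T_k$ built by variational transport define an admissible sequence $(T_k)_\sharp p_0$. This holds for every realization of the particles, with or without resampling.

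A single push between two distributions near the target must be small.

**Proposition 3.3 (Size of One Push).** If $q\ge1/2$, then every admissible sequence satisfies
$$\|\nabla f_k\|_2\le3\big[W_2(p_k,q)+W_2(p_{k+1},q)\big]. \tag{3.2}$$

The next observation explains why the PL analysis does not answer our question.

**Proposition 3.4 (Gradient Dominance).** Suppose that (3.1) has a maximizer $f_p$ for every density $p$, and that $\sup_p\|f_p\|_{\mathcal H}<\infty$. Suppose also that, for some $\mu>0$ and all densities $p$,
$$\mu\,[F(p)-\inf F]\le\int|\nabla f_p|^2\,\mathrm dp .$$
Then $F$ is constant.

*Proof.* Both propositions are proved in §B.1. ∎

The convergence theorem of Yang et al. (2020) assumes both a uniform bound on $f_p$ and this global PL inequality. On the torus, these two assumptions can hold together only for constant objectives.

## 4 Theoretical Results

For an integer $r\ge0$, define
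$$q^{(r)}(x)=1+\frac1{4d}\sum_{j\ge1}\frac{2^{-rj}}{j^2}\sum_{i=1}^d\cos(2\pi2^jx_i). \tag{4.1}$$
This is a probability density of class $C^r$ with values in $[1/2,3/2]$.

### 4.1 Sobolev Kernels

**Theorem 4.1 (Speed Limit).** Let $\mathcal H=H^s(\mathbb T^d)$ and let $p_0$ be Hölder continuous. For every admissible sequence and every $a>a_*$,
$$\limsup_{k\to\infty}\;k^a\,W_2(p_k,q^{(0)})=\infty .$$

*Proof.* The proof is in §A.1. ∎

The same target works for all algorithms, including those that know it in advance. Since the statement concerns individual sequences, it also applies to every run of a randomized algorithm. The next theorem shows that the exponent is exact.

**Theorem 4.2 (Attainability).** Let $\mathcal H=H^s(\mathbb T^d)$, and let $p_0$ and $q$ be densities with $p_0\le B$ and $1/B\le q\le B$. There is an admissible sequence starting from $p_0$ such that
$$W_2(p_k,q)\le C\Big(\frac{\log k}{k}\Big)^{a_*}\qquad\text{for all }k\ge2,$$
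where $C$ depends only on $d,s,R,B$.

*Proof.* The proof is in §A.2. ∎

The exponent $a_*$ is strictly larger than the heuristic value $1/(s-2)$ from §1. For $s\le d/2+4$ it is at least $1/2$ in every dimension, whereas $1/(s-2)<2/d$.

The sequence in Theorem 4.2 is constructed from $q$. It shows that Theorem 4.1 is sharp, but we do not claim that it is gradient descent on a fixed objective.

### 4.2 Infinitely Smooth Kernels

The exponent $a_*$ tends to zero as $s\to\infty$. For infinitely smooth kernels, finite smoothness of the target does not restore a polynomial rate.

**Theorem 4.3 (No Polynomial Rate).** Suppose that $\mathcal H$ embeds continuously in $C^m(\mathbb T^d)$ for every $m$, as it does for the periodic Gaussian kernel. Let $p_0\in C^\infty$ and let $r\ge0$ be an integer. For every admissible sequence and every $a>0$,
$$\limsup_{k\to\infty}\;k^a\,W_2(p_k,q^{(r)})=\infty .$$

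*Proof.* The proof is in §A.3. ∎

The two lower bounds use the gradient structure only through (3.2). They therefore hold for any $1/2$-Lipschitz velocity fields that obey the corresponding norm bounds and satisfy (3.2) up to a constant. For example, take population SVGD with a smooth kernel, a small stepsize and the target $q=q^{(r)}$ with $r\ge2$. Its velocity is the integral of a Lipschitz function against $p_k-q$, so the conclusion of Theorem 4.3 applies.

## 5 Conclusion

We have determined how fast the update mechanism of variational transport can converge. With a Sobolev kernel and targets bounded above and below, the optimal exponent is $(d+2)/(2s+d-4)$. With a Gaussian kernel, there is no polynomial rate on any class $C^r$. Faster guarantees for these classes require leaving the model (1.1), for instance by shrinking the bandwidth over time. The exact exponent for Sobolev kernels and targets of positive Hölder smoothness remains open.

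## Appendix A. Proofs of the Main Results

The Fourier spectrum of $q^{(r)}$ is $\Gamma=\{0\}\cup\{\pm2^j\mathbf e_i: j\ge1,\ i\le d\}$. The coefficient at $\pm2^j\mathbf e_i$ is $b_j=2^{-rj}/(8dj^2)$, and the sum of all coefficients is at most $3/2$. Distinct $\xi,\eta\in\Gamma$ satisfy
$$|\xi-\eta|\ge\tfrac12\max\{|\xi|,|\eta|\}. \tag{A.1}$$
Both lower bounds use the fact that a near-identity map cannot move much without visibly changing $q^{(r)}$.

**Lemma A.1 (Global Rigidity).** Let $q=q^{(r)}$, let $S=\mathrm{id}+w$ be $C^1$ with $\|Dw\|_\infty\le1/2$, and put $W=W_2(S_\sharp q,q)$.

(i) If $j\ge1$ and $\|w\|_\infty\le2^{-j-1}$, then $b_j\|w\|_2\le C(W+2^{-j}\|Dw\|_2)$.

(ii) Let $m=2(r+d+2)$. If $\|w\|_{C^{m+1}}\le c$, then $\|w\|_\infty^{m/2}\le CW$.

All lemmas in this appendix are proved in Appendix B.

### A.1 Proof of Theorem 4.1

Let $q=q^{(0)}$ and suppose that the theorem fails. After decreasing $a$, we have $a>a_*$ and $W_2(p_k,q)\le k^{-a}$ for all large $k$. The proof has three steps. We group the pushes into long blocks that remain regular, introduce local measures of curvature and error, and then follow a single trajectory.

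**Step 1.** Let $\mathrm{id}+w_{k,k'}$ be the composition of the pushes leading from $p_k$ to $p_{k'}$. Divide time into windows $[K,2K]$ with $K$ dyadic. Fix a small $\delta>0$, and attach to each window the numbers $\varepsilon,\kappa,\ell$ defined by
$$\varepsilon=K^{-a},\qquad\kappa=\varepsilon^\delta,\qquad \ell^{1+d/2}=\varepsilon^{1-2\delta}.$$
If $k,k'$ lie in the window and $S=\mathrm{id}+w_{k,k'}$ is $3/2$-Lipschitz, then
$$W_2(S_\sharp q,q)\le\tfrac32W_2(q,p_k)+W_2(p_{k'},q)\le3\varepsilon. \tag{A.2}$$

Let $M$ be a large integer and put $h_m=\kappa^{2/\sigma}M^{-m(1+\delta)/\sigma}$. For small $\delta$ we have $h_0\ge\ell$. We claim that, for large $K$ and every $m$ with $h_m\ge\ell$,
$$\|w_{k,k'}\|_{[h_m]}\le\kappa\qquad\text{whenever }K\le k\le k'\le2K\text{ and }k'-k\le M^m. \tag{A.3}$$
Note that $\varepsilon\le\kappa^2h_m^{1+d/2}$ for all these $m$. When $m=0$, (2.2) and (3.2) bound the norm by $C\kappa^2\le\kappa$.

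Assume (A.3) for $m$, suppose that $h_{m+1}\ge\ell$, and let $w=w_{k,k'}$ with $k'-k\le M^{m+1}$. By (2.3), $\|w\|_{[h_m]}\le CM\kappa$, with $C$ independent of $M$. Therefore
$$h_{m+1}^\sigma\|D^nw\|_2\le CM^{-\delta}\kappa .$$
Moreover, $\|Dw\|_\infty\le1/2$, $\|w\|_\infty\le CM\kappa h_m$ and $\|Dw\|_2\le CM\kappa h_m^{d/2}$. Apply Lemma A.1(i) with $2^{-j}$ comparable to $M\kappa h_m$, so that $j=O(\log K)$. Together with (A.2), it gives
$$h_{m+1}^{-1-d/2}\|w\|_2\le C_M\,\kappa^2\log^2K .$$
By (2.2), $\|w\|_{[h_{m+1}]}\le CM^{-\delta}\kappa+C_M\kappa^2\log^2K$. This is at most $\kappa$ if first $M$ and then $K$ is large, which proves (A.3).

Take the last $m$ with $h_m\ge\ell$ and put $\tau=M^m$. Then $h_m$ is comparable to $\ell$, so $\tau^{1+\delta}\ge c\kappa^2\ell^{-\sigma}$. Cut the window into at most $1+K/\tau$ blocks of length at most $\tau$. The quantity $K\ell^d/\tau$ is bounded by a constant times a power of $K$. As $\delta\to0$, the exponent of this power tends to
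$$1-\frac{a(d+\sigma)}{1+d/2}=1-\frac a{a_*}<0 .$$
We fix $\delta$ so small that the exponent is negative.

Number the blocks after a large dyadic time $K_0$ by $i=0,1,\dots$. Let $S_i=\mathrm{id}+u_i$ be the map of block $i$, and let $\rho_i$ be the density at its start. Write $\varepsilon_i,\ell_i$ for the parameters of its window. We have shown that
$$W_2(\rho_i,q)\le\varepsilon_i,\qquad\|u_i\|_{[\ell_i]}\le C\varepsilon_i^\delta,\qquad\sum_i\ell_i^d\longrightarrow0\quad\text{as }K_0\to\infty. \tag{A.4}$$

**Step 2.** Say that a density $\rho$ *resolves $q$ at $(x,\lambda)$* if
$$\Big|\int g\,\mathrm d(\rho-q)\Big|\le\lambda^{d+1+\delta}$$
for every complex-valued $1$-Lipschitz function $g$ vanishing outside the ball $B(x,\lambda)$. Let $\Lambda_i(x)$ be the smallest dyadic $\lambda\ge\varepsilon_i$ such that $\rho_i$ resolves $q$ at $(x,\lambda')$ for all dyadic $\lambda'\in[\lambda,1/4]$. We measure the curvature of $S_i$ by
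$$\Theta_i(x)=\sup_{0<|y|\le\ell_i}\frac{|u_i(x+y)-u_i(x)-Du_i(x)y|}{|y|^2}.$$

**Lemma A.2.** For large $K_0$ and all $i$,
$$\|\Theta_i\|_2\le C\ell_i^{d/2-1},\qquad\|\Lambda_i\|_2\le C\varepsilon_i^{1-\delta},\qquad\|\Lambda_i\|_\infty\le C\varepsilon_i^{2/(d+2+2\delta)}\le\ell_i/2 .$$

**Lemma A.3 (Local Rigidity).** There is $\bar\lambda>0$, depending only on $d$ and $\delta$, with the following property. Let $S$ be a diffeomorphism, $\rho$ a density, $G$ a matrix with $|G-I|\le1/8$, and $\lambda\le\bar\lambda$. Suppose that $S_\sharp\rho$ resolves $q$ at $(S(x),\lambda)$ and that
$$|S(x+y)-S(x)-Gy|\le9\lambda^{1+\delta}\qquad\text{for all }|y|\le\lambda. \tag{A.5}$$

(i) If $\rho$ resolves $q$ at $(x,\lambda)$, then $|G-I|\le C\lambda^{\delta/2}$.

(ii) If $\rho$ is Hölder continuous, then $\lambda\ge c_\rho$, where $c_\rho>0$ depends only on $\rho,d,\delta$.

**Step 3.** Let $X_0$ be uniform on $\mathbb T^d$, and define
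$$X_{i+1}=S_i(X_i),\qquad L_0=I,\qquad L_{i+1}=DS_i(X_i)L_i,\qquad\lambda_i=\Lambda_i(X_i).$$
Let $\iota$ be the first index with $|L_i-I|>1/40$, or $\infty$ if there is none. For large $K_0$, (A.4) and (2.2) give $\|Du_i\|_\infty\le1/100$. Hence $|L_i-I|\le1/20$ for all $i\le\iota$.

The matrix $L_i$ is the derivative of the diffeomorphism $X_0\mapsto X_i$. Therefore the law of $X_i$, restricted to the event $\{i\le\iota\}$, has density at most $C$. Consider
$$Z=\sum_{i<\iota}\max\{\lambda_i,\lambda_{i+1}\}^{1-\delta}\,\Theta_i(X_i).$$
The Cauchy–Schwarz and Jensen inequalities, together with Lemma A.2, give
$$\mathbb EZ\le C\sum_i\varepsilon_i^{1-2\delta}\ell_i^{d/2-1}=C\sum_i\ell_i^d .$$
By (A.4), for large $K_0$ the event $\{Z\le1\}$ has probability at least $1/2$. We work on this event from now on.

Call an interval $[t,t']$ with $t<t'\le\iota$ *$\lambda$-quiet* if $\max\{\lambda_i,\lambda_{i+1}\}\ge\lambda$ for all $t\le i<t'$. On such an interval, $2\lambda\le\ell_i$ by Lemma A.2, and
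$$\sum_{t\le i<t'}\Theta_i(X_i)\le\lambda^{\delta-1}.$$

We claim that $S=S_{t'-1}\circ\dots\circ S_t$ then satisfies (A.5) at $x=X_t$, with $G=L_{t'}L_t^{-1}$. Note that $|L_iL_t^{-1}-I|\le1/8$ for all $i\le\iota$. Let $X_i+y_i$ be the orbit of $X_t+y$, where $|y|\le\lambda$. As long as $|y_i|\le2\lambda$, the definition of $\Theta_i$ gives
$$|L_{i+1}^{-1}y_{i+1}-L_i^{-1}y_i|\le8\lambda^2\,\Theta_i(X_i).$$
Summing yields $|y_i-L_iL_t^{-1}y|\le9\lambda^{1+\delta}$. This keeps $|y_i|\le2\lambda$, so the claim follows by induction.

Next we show that $\iota=\infty$. Suppose otherwise, and partition $[0,\iota]$ as follows. Starting from $0$, jump repeatedly to the next index at which $\lambda_i$ is strictly smaller than its current value. Do the same backward from $\iota$. The two procedures end at the first and last minimizers of $\lambda_i$ on $[0,\iota]$. If these differ, join them by one more interval.

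Every resulting interval $[t,t']$ is $\lambda$-quiet for $\lambda=\max\{\lambda_t,\lambda_{t'}\}$, and each dyadic value of $\lambda$ occurs at most three times. Moreover, $\rho_t$ and $\rho_{t'}$ resolve $q$ at $(X_t,\lambda)$ and $(X_{t'},\lambda)$, respectively. Lemma A.3(i) therefore gives $|L_{t'}-L_t|\le C\lambda^{\delta/2}$. Summing over dyadic $\lambda\le\ell_0$, we obtain
$$|L_\iota-I|\le C\ell_0^{\delta/2}<1/40$$
for large $K_0$. This contradicts the definition of $\iota$.

Finally, $\mathbb E[\lambda_i^2\,\mathbf 1_{\{\iota=\infty\}}]\le C\varepsilon_i^{2-2\delta}\to0$. By Fatou's lemma, some outcome with $Z\le1$ has $\inf_i\lambda_i=0$. For this outcome, there are indices $t$ with $\lambda_t$ arbitrarily small and smaller than all earlier values. For each of them, $[0,t]$ is $\lambda_t$-quiet.

The density $\rho_0=p_{K_0}$ is Hölder continuous, because every push is a $C^{1,\beta}$ diffeomorphism for some $\beta>0$. Lemma A.3(ii) now gives $\lambda_t\ge c_{\rho_0}$, a contradiction. ∎

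### A.2 Proof of Theorem 4.2

The construction is built from one local operation.

**Lemma A.4 (Rebuilding a Cube).** Let $Q$ be a cube of side $\ell\le1/4$, and let $A\ge1$. Let $\mu,\nu$ be measures on $Q$ with equal masses at most one and densities at most $e^A$. There is a composition $T$ of at most $CA\ell^{-\sigma}$ pushes such that
$$W_1(T_\sharp\mu,\nu)\le Ce^{-A},\qquad T=\mathrm{id}\ \text{ outside }Q.$$
Each of these pushes is the identity outside the concentric cube $3Q$. Every partial composition is $e^{CA}$-bi-Lipschitz.

**Step 1.** Let $\ell\le1/4$ be dyadic and let $A\ge(d+2)\log(1/\ell)$. A *plan* is a list of densities $\nu_0,\dots,\nu_J$, all at most $e^A$, such that each consecutive pair gives the same mass to every cube of some grid of side $\ell$. Its length $J$ will be bounded in terms of $d$.

We execute a plan in $J$ sweeps, starting from $\nu_0$. Sweep $i$ visits the cubes of its grid one after another. In each cube it applies the map that Lemma A.4 provides for the restrictions of $\nu_{i-1}$ and $\nu_i$, with the parameter $A_i=C_1^{J+1-i}A$.

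Completed cube maps act on disjoint cubes, so every initial segment of sweep $i$ is $e^{CA_i}$-bi-Lipschitz. Sweep $i$ makes a $W_1$ error of at most $C\ell^{-d}e^{-A_i}$. Later sweeps magnify this error by at most $\exp(C\sum_{i'>i}A_{i'})$. If the constant $C_1$ is large, the total error is at most $e^{-A}$. Thus the execution has three properties.

(a) It uses at most $CA\ell^{-d-\sigma}$ pushes.

(b) It ends at a density $p'$ with $W_1(p',\nu_J)\le e^{-A}$ and $p'\le e^{DA}$, where $D\ge2$ is an integer constant.

(c) Before and after each cube of sweep $i$, the distribution is within $W_1$ distance $e^{-A}$ of a *hybrid*. A hybrid is a density that equals $\nu_i$ on some cubes of the grid and $\nu_{i-1}$ on the others.

Let $\mathcal G_0$ be the standard grid of side $\ell$, and let $\mathcal G_i$ be its translate by $\ell\mathbf e_i/2$. Order the cells of the standard grid of side $\ell/2$ along a path in which consecutive cells share a face. Any two consecutive cells then lie in a common cube of one of $\mathcal G_0,\dots,\mathcal G_d$.

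**Step 2.** Suppose that $\ell$ is small in terms of $d$ and $B$, and that the current density satisfies
$$p\le e^A,\qquad W_1(p,q)\le\ell^{8d+8}. \tag{A.6}$$
We construct a plan from $p$ to $q$ whose execution stays within $W_2$ distance $C\ell^{1+d/2}$ of $q$.

Under an optimal coupling of $p$ and $q$, the two points lie in different cubes of $\mathcal G_0$ with probability at most $Ct/\ell+W_1(p,q)/t$, for any $t>0$. With $t=\ell^{4d+4}$, this is at most $C\ell^{4d+3}$. Consequently,
$$\Big|\int_E\varphi\,\mathrm d(p-q)\Big|\le C\ell^{4d+3} \tag{A.7}$$
for every union $E$ of cubes of $\mathcal G_0$ and every $1$-Lipschitz $\varphi$ with $|\varphi|\le\sqrt d$.

Let $g$ equal the average of $p-q$ on each cube of $\mathcal G_0$. Then $\int g=0$ and $\|g\|_\infty\le C\ell^{3d+3}$. Taking partial sums along the path writes $g$ as a sum of mean-zero functions, each supported on two consecutive cells. Grouping these functions by grid gives
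$$g=g_0+\dots+g_d,\qquad\|g_i\|_\infty\le C\ell^{2d+3},$$
where $g_i$ has zero integral on every cube of $\mathcal G_i$.

Since $1/B\le q\le B$, the list
$$\nu_0=p,\qquad\nu_i=q+g_i+\dots+g_d\quad(1\le i\le d),\qquad\nu_{d+1}=q$$
consists of densities and is a plan. By (A.7) and Kantorovich duality, all its hybrids are within $W_1$ distance $\ell^{d+2}$ of $q$.

Let $\tilde p$ be the distribution just before a cube $Q$ is rebuilt. By (c), $W_1(\tilde p,q)\le2\ell^{d+2}$. It follows that
$$W_2^2(\tilde p,q)\le C\ell^{d+2},\qquad\tilde p(3Q)\le q(5Q)+2\ell^{d+1}\le C\ell^d .$$
While $Q$ is rebuilt, only the mass in $3Q$ moves, and it stays in $3Q$. Hence every iterate of the execution is within $W_2$ distance $C\ell^{1+d/2}$ of $q$.

**Step 3.** To begin, we execute one plan with $\ell=1/4$. It gathers all the mass along the path into the last cell, one pair of cells at a time. It then returns along the path, leaving in each cell the restriction of $q$ to that cell. By (a) and (b), any accuracy $e^{-A}$ is reached in this way with $O(A)$ pushes.

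Fix a small dyadic $\ell_0$. After boundedly many pushes, (A.6) therefore holds with $\ell=\ell_0$ and some constant $A_0\ge D(8d+8)\log(1/\ell_0)$. Define
$$\ell_{m+1}=\ell_m^D,\qquad A_{m+1}=DA_m .$$
In stage $m$, perform Step 2 with the parameters $(\ell_m,A_m)$. By (b), condition (A.6) then holds for the next stage.

Since $A_m\le C\log(1/\ell_m)$, property (a) shows that every index $k$ in stage $m$ satisfies
$$k\le C\ell_m^{-d-\sigma}\log(1/\ell_m).$$
This implies $\ell_m^{d+\sigma}\le C\log k/k$. We conclude that
$$W_2(p_k,q)\le C\ell_m^{1+d/2}\le C(\log k/k)^{a_*}.$$
The boundedly many initial iterates are absorbed into the constant. ∎

### A.3 Proof of Theorem 4.3

Let $q=q^{(r)}$ and suppose that $W_2(p_k,q)\le k^{-a}$ for all large $k$. Take $m$ from Lemma A.1(ii) and put $b=2a/m$. By interpolation, there is an integer $N>m+1$ such that, for large $K$,
$$\|w\|_\infty\le CK^{-b}\ \text{ and }\ \|w\|_{C^N}\le K^3\quad\Longrightarrow\quad\|w\|_{C^{m+1}}\le K^{-b/2}. \tag{A.8}$$

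Let $C_0$ bound the $C^N$ norms of all $\nabla f_k$, and let $M$ be a large integer. We claim that, for large $K$, for $M^i\le MK$, and for $K\le k\le k'\le2K$ with $k'-k\le M^i$,
$$\|w_{k,k'}\|_{C^N}\le C_0M^{2i},\qquad\|w_{k,k'}\|_{C^{m+1}}\le K^{-b/2}.$$

For $i=0$, (3.2) and the Lipschitz bound give $\|\nabla f_k\|_\infty\le CK^{-2a/(d+2)}\le CK^{-b}$. Thus (A.8) applies.

To pass from $i$ to $i+1$, apply (2.4) to a composition of at most $M$ shorter blocks. For large $M$, it gives
$$\|w\|_{C^N}\le C_NM\cdot C_0M^{2i}\le C_0M^{2i+2},\qquad\|w\|_{C^{m+1}}\le CMK^{-b/2}.$$
Lemma A.1(ii) and (A.2) now yield $\|w\|_\infty\le CK^{-b}$. Since $C_0M^{2i+2}\le K^3$, (A.8) completes the induction.

In particular, the norms $\|w_{K,2K}\|_{C^{m+1}}$ are summable over dyadic $K$. Fix a large dyadic $K_0$. By (2.4), the fields $w_{K_0,K}$ remain small in $C^{m+1}$ along dyadic $K$. They converge uniformly, and hence in $C^m$. The limiting map is a $C^m$ diffeomorphism that sends the smooth density $p_{K_0}$ to $q$. Therefore $q\in C^{m-1}\subset C^{r+1}$. This is impossible, because $b_j$ is not $O(2^{-(r+1)j})$. ∎

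## Appendix B. Proofs of the Auxiliary Results

### B.1 Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* Let $f=f_k$ and define the periodic function
$$g(y)=\min_{x\in\mathbb R^d}\big\{|x-y|^2/2-f(x)\big\}.$$
Then $f(x)+g(y)\le\mathrm{dist}(x,y)^2/2$ on the torus. When $y=x-\nabla f(x)$, convexity shows that the minimum is attained at $x$, so $f(x)+g(y)=|\nabla f(x)|^2/2$. Integrating these two relations gives $\|\nabla f\|_{L^2(p_k)}\le W_2(p_k,p_{k+1})$. Since $\nabla f$ is $1/2$-Lipschitz,
$$\|\nabla f\|_{L^2(q)}\le W_2(p_k,p_{k+1})+\tfrac12W_2(p_k,q).$$
The triangle inequality and $q\ge1/2$ give (3.2). ∎

*Proof of Proposition 3.4.* Put $\Delta=F-\inf F$. By (3.1), all densities $p,p'$ satisfy
$$F(p')\ge F(p)+\int f_p\,\mathrm d(p'-p).$$
The functions $f_p$ are uniformly bounded, so $\sup\Delta<\infty$. Choose $t>0$ with $t\|\nabla^2f_p\|_\infty\le1/2$ for all $p$, and take the ascent step $p'=(\mathrm{id}+t\nabla f_p)_\sharp p$. Taylor's formula gives
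$$\Delta(p')\ge\Delta(p)+\frac t2\int|\nabla f_p|^2\,\mathrm dp\ge(1+t\mu/2)\,\Delta(p).$$
Taking suprema shows that $\sup\Delta=0$. ∎

### B.2 Proof of Lemma A.1

Let $J=\det DS$, $E_\eta(x)=e^{2\pi\mathrm i\eta\cdot x}$ and $z_\eta=e^{2\pi\mathrm i\eta\cdot w}$. The density $\tilde q=(S^{-1})_\sharp q$ is bounded by $C$ and equals
$$\tilde q=J\cdot(q\circ S)=\sum_{\eta\in\Gamma}\hat q(\eta)\,E_\eta\,Jz_\eta .$$
Since $S^{-1}$ is $2$-Lipschitz, $W_2(\tilde q,q)\le2W$.

Let $\xi=2^j\mathbf e_i$, and let $\Pi$ be the projection onto frequencies within distance $|\xi|/4$ of $\xi$. By (2.1), $\|\Pi(\tilde q-q)\|_2\le C2^jW$. Also, $\Pi q=b_jE_\xi$.

Put $N_\eta=\max\{|\eta|,|\xi|\}$. Let $\omega_\eta$ be the $L^2$ norm of the part of $Jz_\eta$ at frequencies of length at least $N_\eta/4$. By (A.1), $\|\Pi(E_\eta Jz_\eta)\|_2\le\omega_\eta$ for $\eta\ne\xi$. Likewise, $\|(1-\Pi)(E_\xi Jz_\xi)\|_2\le\omega_\xi$. Therefore
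$$b_j\|Jz_\xi-1\|_2\le C2^jW+C\sup_\eta\omega_\eta .$$

We have $J>0$ and $|z_\xi|=1$. Hence, if $\|w\|_\infty\le2^{-j-1}$,
$$2|Jz_\xi-1|\ge|z_\xi-1|\ge2^{j+2}|w_i| .$$
Summing over $i$ gives
$$b_j\|w\|_2\le C\Big(W+2^{-j}\sup_\eta\omega_\eta\Big). \tag{B.1}$$

For (i), note that $\|J-1\|_2\le C\|Dw\|_2$ and $\|\nabla z_\eta\|_2\le2\pi|\eta|\,\|Dw\|_2$. By Plancherel's theorem, $\omega_\eta\le C\|Dw\|_2$, and (i) follows.

For (ii), let $t=\|w\|_\infty>0$ and choose $j$ with $2^{-j-2}<t\le2^{-j-1}$. Interpolation gives $\|Dw\|_\infty\le Ct^{1/2}$. By the chain rule and $N_\eta\ge1/(4t)$,
$$\|D^m(Jz_\eta)\|_\infty\le C\big(1+|\eta|t^{1/2}+|\eta|^{1/2}\big)^m\le C\big(N_\eta t^{1/2}\big)^m .$$
Thus $\omega_\eta\le Ct^{m/2}$. On the other hand, $b_j\ge ct^{r+1}$, and the Lipschitz bound on $w$ gives $\|w\|_2\ge ct^{1+d/2}$. So (B.1) implies $t^{m/2}\le C(W+t^{m/2+1})$. The last term can be absorbed because $t$ is small. ∎

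### B.3 Proof of Lemma A.2

We omit the index $i$. First let $u$ be smooth, and put $g(y)=u(x+y)-u(x)-Du(x)y$. The Sobolev embedding on a ball of radius $h$ gives
$$\sup_{|y|\le h}|g(y)|\le C\operatorname*{avg}_{B(0,h)}|g|+Ch^n\Big(\operatorname*{avg}_{B(x,h)}|D^nu|^2\Big)^{1/2}.$$
By Taylor's formula, the first average is at most $Ch^2\,\mathcal M|D^2u|(x)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Taking $h=\ell,\ell/2,\ell/4,\dots$, we obtain
$$\Theta(x)\le C\,\mathcal M|D^2u|(x)+C\sum_hh^{n-2}\Big(\operatorname*{avg}_{B(x,h)}|D^nu|^2\Big)^{1/2}.$$
Since $n>2$, the maximal inequality and Fubini's theorem give
$$\|\Theta\|_2\le C\big(\|D^2u\|_2+\ell^{n-2}\|D^nu\|_2\big)\le C\ell^{d/2-1}\|u\|_{[\ell]} .$$
Mollification and Fatou's lemma extend this bound to $u\in H^n$. The first assertion now follows from (A.4).

Next, let $\pi$ be an optimal $W_2$ coupling of $\rho$ and $q$. Let $\omega$ be the sum of the two marginals of $\mathrm{dist}(y,z)^2\,\pi(\mathrm dy,\mathrm dz)$. Its total mass is at most $2\varepsilon^2$.

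Suppose that $\omega(B(x,\lambda))\le c\lambda^{d+2+2\delta}$, and let $E$ be the event that $y$ or $z$ lies in $B(x,\lambda)$. Then
$$\pi(E)\le q(B(x,2\lambda))+\lambda^{-2}\omega(B(x,\lambda))\le C\lambda^d .$$
For small $c$, the Cauchy–Schwarz inequality gives $\int_E\mathrm{dist}(y,z)\,\mathrm d\pi\le\lambda^{d+1+\delta}$. Hence $\rho$ resolves $q$ at $(x,\lambda)$.

Resolution can therefore fail only if $\lambda^{d+2+2\delta}\le C\varepsilon^2$, which bounds $\|\Lambda\|_\infty$. The comparison with $\ell$ holds because $2/(d+2+2\delta)>2(1-2\delta)/(d+2)$.

By Fubini's theorem and Markov's inequality, the set where resolution fails at scale $\lambda$ has volume at most $C\varepsilon^2\lambda^{-2-2\delta}$. Summing over dyadic $\lambda\ge\varepsilon$ gives
$$\|\Lambda\|_2^2\le4\varepsilon^2+C\sum_{\lambda\ge\varepsilon}\varepsilon^2\lambda^{-2\delta}\le C\varepsilon^{2-2\delta}.\qquad∎$$

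### B.4 Proof of Lemma A.3

Fix $\chi\in C_c^\infty(B(0,1/4))$ with integral one. Let $\xi=2^j\mathbf e_i$, where $\lambda^{-1-\delta/2}\le2^j<2\lambda^{-1-\delta/2}$. Then $b_j\ge c/\log^2(1/\lambda)$. Define
$$g(y)=\lambda^{-d}\chi(y/\lambda)\,e^{-2\pi\mathrm i\xi\cdot y},\qquad\Phi(\rho,x,G)=\int g(Gy)\,\rho(x+y)\,\mathrm dy .$$
The Lipschitz constant of $g$ is at most $C\lambda^{-d-1-\delta/2}$. Thus, when a density resolves $q$ at $(x,\lambda)$, replacing it by $q$ changes $\Phi$ by $O(\lambda^{\delta/2})$.

Expanding $q$ in its Fourier series gives
$$\Phi(q,x,G)=\frac1{\det G}\sum_{\eta\in\Gamma}\hat q(\eta)\,e^{2\pi\mathrm i\eta\cdot x}\,\hat\chi\big(\lambda(\xi-G^{-\top}\eta)\big).$$
For $\eta\ne\xi$, (A.1) implies $|\xi-G^{-\top}\eta|\ge|\xi|/4$. Since $|\hat\chi(\zeta)|\le C/(1+|\zeta|)$, it follows that
$$|\Phi(q,x,G)|=\frac{b_j}{\det G}\,\big|\hat\chi\big(\lambda(I-G^{-\top})\xi\big)\big|+O(\lambda^{\delta/2}). \tag{B.2}$$
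Applying this at $S(x)$ with the identity matrix, we find $|\Phi(S_\sharp\rho,S(x),I)|\ge b_j-C\lambda^{\delta/2}$.

For small $\lambda$, condition (A.5) gives
$$B(S(x),\lambda/4)\subset S\big(B(x,\lambda/2)\big)\subset B(S(x),3\lambda/4).$$
The first inclusion follows from Brouwer's theorem, applied for $|z|\le\lambda/4$ to the map $y\mapsto z+y-S(x+y)+S(x)$. Since $S$ is injective, only the mass of $\rho$ in $B(x,\lambda/2)$ contributes to $\Phi(S_\sharp\rho,S(x),I)$.

This mass is at most $C\lambda^d$. To see this, use the second inclusion and test the resolution property of $S_\sharp\rho$ with the function $(\lambda-|\cdot-S(x)|)_+$. Now (A.5) and the Lipschitz bound on $g$ give
$$|\Phi(S_\sharp\rho,S(x),I)-\Phi(\rho,x,G)|\le C\lambda^{\delta/2}.$$
For small $\bar\lambda$, we conclude that
$$|\Phi(\rho,x,G)|\ge b_j/2. \tag{B.3}$$

In case (i), (B.2) and (B.3) imply $|\hat\chi(\lambda(I-G^{-\top})\xi)|\ge c$. By the decay of $\hat\chi$, we get $|(I-G^{-\top})\mathbf e_i|\le C\lambda^{\delta/2}$. This holds for every $i$, so $|G-I|\le C\lambda^{\delta/2}$.

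In case (ii), let $\beta$ be a Hölder exponent of $\rho$. Comparing $\rho$ with the constant $\rho(x)$ gives $|\Phi(\rho,x,G)|\le C_\rho(\lambda^\beta+\lambda^{\delta/2})$. This is compatible with (B.3) only if $\lambda\ge c_\rho$. ∎

### B.5 Proof of Lemma A.4

We may assume that $A$ is large. Rescale $Q$ to $U=(-1,1)^d$. Call a map a *move* if it or its inverse equals $\mathrm{id}-\nabla f$, where $f\in C_c^\infty(3U)$ and $\|f\|_{C^s}\le c_0$. Here $c_0$ is so small that $\|\nabla^2f\|_\infty\le1/2$.

**Step 1.** We show that each move splits exactly into $O(\ell^{-\sigma})$ pushes. For $t\in[0,1]$, put
$$\phi_t=\mathrm{id}-t\nabla f,\qquad f_t=\big(f-\tfrac t2|\nabla f|^2\big)\circ\phi_t^{-1}.$$
Differentiation gives $\nabla f_t=(\nabla f)\circ\phi_t^{-1}$. Hence $f_t$ is supported in $3U$, satisfies $\|f_t\|_{C^s}\le C$, and
$$\phi_{t'}\circ\phi_t^{-1}=\mathrm{id}-(t'-t)\nabla f_t .$$
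At the original scale, the potential $f_t$ has $H^s$ norm at most $C\ell^{2-s+d/2}=C\ell^{-\sigma}$. We can therefore run $t$ from $0$ to $1$, or from $1$ to $0$, in $O(\ell^{-\sigma})$ pushes. The partial compositions are uniformly bi-Lipschitz. It remains to construct $T$ from $O(A)$ moves.

**Step 2.** We reduce the problem to the core $V=[-1/4,1/4]^d$. Remove mass $O(e^{-A})$ from $\mu$ and $\nu$, so that their masses remain equal and both vanish within $e^{-2A}$ of $\partial U$. This changes the final error by $O(e^{-A})$.

Let $P$ be a move that acts on $\overline U$ by $x_i\mapsto x_i-c\sin(\pi x_i)$ in every coordinate. It maps $U$ onto itself. In each coordinate, the points $\pm1$ are hyperbolic repellers, and $0$ attracts all of $(-1,1)$. Thus, for some $m=O(A)$, the measures $\mu'=P^m_\sharp\mu$ and $\nu'=P^m_\sharp\nu$ are supported in $V$. Their densities and the Lipschitz constant of $P^{-m}$ are $e^{O(A)}$.

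Put $\eta=e^{-C_2A}$, with $C_2$ large. It suffices to find a composition $T'$ of $O(A)$ moves supported in $U$ such that $W_1(T'_\sharp\mu',\nu')\le C\eta$. Then $T=P^{-m}\circ T'\circ P^m$ has the required accuracy and is the identity outside $U$.

**Step 3.** Approximate $\nu'$ to within $C\eta$ by $O(\eta^{-d})$ atoms in $V$ whose second coordinates are $c\eta^d$-separated. Cut $V$ into slabs perpendicular to $\mathbf e_1$, of a common width $h=e^{-O(A)}$, each with $\mu'$-mass at most $\eta^{d+1}$. Assign the slabs to the atoms in order, so that each atom receives its mass up to an error of $2\eta^{d+1}$. Discard the parts of the slabs within $h\eta^2$ of the cuts. The discarded and misassigned mass is $O(\eta)$ in total.

Choose smooth functions $g_1,\dots,g_d$ of one variable, with $C^s$ norms $e^{O(A)}$, such that for each atom $z$:

- for $j\ge2$, $g_j(x_1)=z_j$ near the retained part of every slab assigned to $z$;
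- $g_1(x_2)=z_1$ whenever $|x_2-z_2|\le\eta^{d+1}$.

Let $\psi\in C_c^\infty(U)$ equal one on $2V$, and put $\gamma=e^{-C_3A}$ with $C_3$ large. A small multiple of $\psi x_j^2$ generates a move that multiplies $x_j$ on $2V$ by any prescribed factor close to one. For $j=2,\dots,d$, perform three operations:

1. Multiply $x_j$ by $\gamma^2$, using $O(A)$ moves.
2. Apply the move with potential $-\gamma\,\psi(x)\,g_j(x_1)\,x_j$.
3. Multiply $x_j$ by $\gamma^{-1}$, using $O(A)$ moves.

The potential in the second operation has $C^s$ norm at most $c_0$, by the choice of $\gamma$. At retained points $g_j'(x_1)=0$, so this operation only adds $\gamma z_j$ to $x_j$. These points stay in $2V$ throughout, and the three operations replace $x_j$ by $z_j+\gamma x_j$.

Finally, perform the same three operations on $x_1$, with $g_1(x_2)$ in place of $g_j(x_1)$. Every retained point then lies within $C\gamma\le\eta$ of its atom. Hence $W_1(T'_\sharp\mu',\nu')\le C\eta$, as required. ∎
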